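# Safe Lifetime: Limits of Pre-Commit Risk-Control for Small, Benign Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-commit controllers such as SAVER probe each candidate edit of a language model and then commit or discard it. SAVER's guarantees concern alarms, and leave open how long the committed risk can be held below its threshold. We study this question when commits are irrevocable, probes are independent Bernoulli trials, and the editor is *benign*: each edit changes the risk by at most $\delta$ and, above a baseline, does not raise it on average. The controller may use $n$ probes per edit on average and reject a fixed fraction of the edits. As $\delta\to0$ and $n\to\infty$ with all other parameters fixed, the longest stream that can be protected against every benign editor has length

$$\delta^{-2}\exp\big(\Theta(\min\{\sqrt n,\,1/\delta\})\big).$$

We find the exact constant in the exponent when $n\delta\to0$ and when $n\delta^2\to\infty$. In this model, a fixed probe budget extends the ungated lifetime by only a constant factor, and lifelong control is impossible even with exact evaluation. In contrast, a controller that can restore a checkpoint lasts $\exp(\Omega(\delta^{-1/3}))$ edits with one probe per edit.

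## 1 Introduction

Knowledge editing changes individual facts in a trained language model (Meng et al., 2022). When edits arrive as a stream, each one starts from the model that its predecessors left behind. Even side effects of mean zero then add up, and steps of size $\delta$ exhaust a fixed risk allowance after about $\delta^{-2}$ edits.

SAVER (Anonymous, 2026) places a gate in front of an arbitrary editor. It evaluates a sample of the candidates on probes, feeds the losses to betting martingales, and commits or rejects each candidate. Its theory bounds the probability of a false alarm and the delay in detecting persistent excess risk. Neither result keeps the committed risk below the threshold, because rejecting the current candidate does not undo earlier ones. This leads to our question:

*For how many edits can any editor-agnostic pre-commit gate keep the committed risk below its threshold, while still committing most edits of a benign editor?*

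The difficulty is that knowing the current risk does not help a gate to lower it. The gate must accept slightly helpful edits more often than slightly harmful ones. Probe noise limits how strong this preference can be. So does the rejection budget, since an edit that is usually accepted cannot be accepted much more often. Our contributions, in the model of Section 2, are the following.

- **A probe barrier.** With $n$ probes per edit and small $\delta$, no gate lasts beyond $\delta^{-2}e^{O(1+\sqrt n)}$ edits, whatever its sampling, betting or stopping rule (Theorem 1).
- **A ceiling under exact evaluation.** No gate lasts beyond $e^{O(1/\delta)}$ edits, even if it sees every risk exactly (Theorem 2).
- **Matching gates.** As $\delta\to0$ and $n\to\infty$, two explicit gates attain the order of the exponent, and its constant when $n\delta\to0$ or $n\delta^2\to\infty$ (Theorems 3 and 4).
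- **A separation.** The probe barrier disappears when edits can be applied provisionally and rolled back (Proposition 1).

Earlier work is discussed in Appendix A.

## 2 The Proposed Framework

Fix a baseline and a threshold $0<\theta_0<\theta<1$, a failure probability $\alpha\in(0,1)$, and a rejection budget $r\in(0,1-\alpha)$. Implicit constants may depend on these four numbers.

### 2.1 Committed Risk and Benign Editors

The *risk* of a model is its probability of failing a random probe. An example is the population version of SAVER's joint miscoverage at a fixed boundary. Let $x_t$ be the committed risk after round $t$, with $x_0\le\theta_0$. Round $t$ has three steps.

1. The editor proposes a candidate with hidden risk $x_{t-1}+\xi_t\in[0,1]$.
2. The gate draws $N_t\ge0$ probes sequentially and may stop adaptively. Each probe is applied to the candidate or to the committed model. It returns an independent Bernoulli variable whose mean is that model's risk.
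3. The gate chooses $A_t\in\{0,1\}$, and $x_t=x_{t-1}+A_t\xi_t$.

The gate may randomize and remember all its observations. Let $\mathcal F_t$ contain everything up to the end of round $t$, including the gate's randomness. The editor may depend on all of $\mathcal F_{t-1}$. We call it **$\delta$-benign** if

$$|\xi_t|\le\delta,\qquad \mathbb E[\xi_t\mid\mathcal F_{t-1}]\le0\quad\text{whenever }x_{t-1}>\theta_0. \tag{1}$$

The baseline represents irreducible error: a model that is better than $\theta_0$ may be pushed back up.

### 2.2 Safe Lifetime

A gate is **admissible** for horizon $T$ and probe budget $n$ if, for every $\delta$-benign editor,

$$\Pr\Big(\max_{t\le T}x_t>\theta\Big)\le\alpha,\qquad \mathbb E\sum_{t\le T}(1-A_t)\le rT,\qquad \mathbb E\sum_{t\le T}N_t\le nT. \tag{2}$$

The gate may know all parameters. The **safe lifetime** $T^*(n,\delta)$ is the supremum of the horizons for which an admissible gate exists. We write $n=\infty$ for a gate that observes $x_{t-1}$ and $\xi_t$ exactly. Such a gate can simulate probes, so $T^*(n,\delta)\le T^*(\infty,\delta)$.

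Put $\sigma(x)=\sqrt{x(1-x)}$, $\rho=r/(1-\alpha)$, and

$$h=\theta-\theta_0,\qquad d=\int_{\theta_0}^{\theta}\frac{dx}{\sigma(x)},\qquad s_n=2\sqrt{\frac{nr}{(1-\alpha)(1-\alpha-r)}}. \tag{3}$$

Thus $d$ is the Fisher–Rao distance from baseline to threshold. The function $g(z)=(1-e^{-z})/z$ decreases from $1$ to $0$ on $(0,\infty)$. Define $z_*$ by

$$g(z_*)=1-\rho. \tag{4}$$

For small $\rho$, we have $z_*\approx2\rho$.

### 2.3 Two Gates

Both gates begin by tossing a coin. With probability $\alpha'$, slightly below $\alpha$, they commit everything without probing. This only spends the failure probability that (2) allows. Otherwise they run one of the following rules, with parameters set in Appendices B.5 and B.6.

**The sequential gate** has parameters $s,\rho',B,M$. At the start of every block of $B$ rounds, it estimates the committed risk by the mean $\hat x$ of $M$ probes. If $\hat x\notin J:=[\theta_0/2,(1+\theta)/2]$, it accepts every candidate in the block. Otherwise it draws probes $Z_1,Z_2,\dots$ of each candidate and tracks $S_k=\sum_{i\le k}(Z_i-\hat x)$. It accepts when $S_k\le-L$ and rejects when $S_k\ge U$, where

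$$L=s\,\sigma(\hat x)/2,\qquad U=L(1-\rho')/\rho'. \tag{5}$$

**The fixation gate** has parameters $z,c,w,k,\theta_1$, with $0<c<g(z)$. Let $b(v)=v/(e^v-1)$ and $b(0)=1$. Choose a nonincreasing $\psi:\mathbb R\to[0,1]$ with two bounded continuous derivatives such that

$$\psi(v)=c\,b(zv)\qquad\text{for }|v|\le1. \tag{6}$$

This is possible because $b$ is positive and decreasing, and $c\,b(-z)=c/g(z)<1$. In each round the gate forms three means of $k$ fresh probes: $\tilde x$ and $\hat x$ for the committed model, and $\hat y$ for the candidate. It accepts if $\tilde x\le(\theta_0+\theta_1)/2$. Otherwise it accepts with probability $\psi((\hat y-\hat x)/w)$.

## 3 Theoretical Analysis

We first establish the two barriers and then show that the gates reach them.

### 3.1 The Probe Barrier

The following lemma bounds how strongly one round of probing can favor the better of two candidates.

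**Lemma 1.** *Fix the history before a round, with committed risk $x$. Let $a_\pm$ and $\nu_\pm<\infty$ be the acceptance probability and expected number of probes when the candidate has risk $x\pm\eta\in(0,1)$. Put $a=(a_++a_-)/2$, $\nu=(\nu_++\nu_-)/2$ and $\underline\sigma=\min_{[x-\eta,x+\eta]}\sigma$. Then*

$$|a_--a_+|\le\frac{2\eta}{\underline\sigma}\sqrt{\nu\,a(1-a)}.$$

*Proof.* See Appendix B.1. □

**Theorem 1.** *There is $C=C(\theta_0,\theta)$ such that, whenever $\varepsilon:=C(1+s_n)\delta\le1/5$,*

$$T^*(n,\delta)\le\frac{\exp\big(d(1+e^{3\varepsilon}s_n)\big)}{(1-\alpha-r)\,\delta^2}.$$

*Proof.* See Appendix B.2. □

**Remark 1.** One explicit memoryless editor defeats all gates. Above the baseline it takes symmetric steps whose size shrinks exponentially as the risk grows. The proof allows the gate to know this editor and all past risks. Only the sign of the current step is hidden, so the bound covers any proxy that does not predict this sign.

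### 3.2 A Ceiling under Exact Evaluation

The second barrier does not depend on how candidates are evaluated.

**Theorem 2.** *For $\delta\le\min\{\theta_0,1-\theta\}$ and every $z>z_*$,*

$$T^*(\infty,\delta)\le\frac{2\,e^{z(1+h/\delta)}}{(1-\alpha)(1-e^{-z})\big(g(z_*)-g(z)\big)}.$$

*Proof.* See Appendix B.3. □

**Remark 2.** This editor is also memoryless. It usually proposes a tiny increase in risk and occasionally a decrease of $\delta$, so that the mean is zero. A gate that waits for the decreases rejects almost everything. A gate that respects its rejection budget creeps upward. Richer probes, paired evaluation and perfect proxies cannot remove this ceiling.

### 3.3 The Lifetime Law

**Theorem 3.** *Fix $\gamma\in(0,1)$, and let $\delta\to0$ and $n\to\infty$. With suitable gate parameters, the following hold eventually.*

*(a) If $n\delta\to0$, the sequential gate is admissible for every $T$ with $0\le\log(\delta^2T)\le(1-\gamma)\,d\,s_n$.*

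*(b) For a constant $K$ independent of $n$ and $\delta$, the fixation gate is admissible for every $T$ with*

$$\log(\delta^2T)\le\frac{(1-\gamma)\,z_*h}{\max\{\delta,\,2\sqrt{K/n}\}}.$$

*Proof.* See Appendices B.4–B.6. □

Combining the three theorems gives our main result.

**Theorem 4.** *Let $\delta\to0$. For fixed finite $n$, $T^*(n,\delta)=\Theta(\delta^{-2})$. If $n\to\infty$, with $n=\infty$ allowed, then*

$$\log(\delta^2T^*)=\Theta\big(\min\{\sqrt n,1/\delta\}\big).$$

*In that case, moreover,*

$$\log(\delta^2T^*)=(1+o(1))\cdot\begin{cases}2d\sqrt{\dfrac{nr}{(1-\alpha)(1-\alpha-r)}}&\text{if }n\delta\to0,\\[3mm] z_*h/\delta&\text{if }n\delta^2\to\infty.\end{cases}$$

**Corollary 1.** *Suppose $\Lambda:=\log(\delta^2T)\to\infty$ and $\delta\Lambda^2\to0$. The infimum of the probe budgets for which an admissible gate exists is*

$$(1+o(1))\,\frac{(1-\alpha)(1-\alpha-r)}{4\,r\,d^2}\,\Lambda^2.$$

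*Proof of both statements.* See Appendix B.7. □

**Remark 3.** For $T=\delta^{-3}$, say, $O(\log T)$ probes per edit suffice to estimate every candidate's risk to any fixed accuracy. Controlling the risk takes order $\log^2T$ probes per edit. The cost also grows like $1/r$ for small rejection budgets.

## 4 Examples

We report no experiments. Three examples show what the results mean for controller design.

### 4.1 False-Alarm Control Does Not Protect the Committed Model

Let $h/\delta$ be an integer and $\theta+\delta<1$. Consider the *simple editor*, which starts at $\theta_0$. It proposes $+\delta$ at $\theta_0$, a fair $\pm\delta$ on $(\theta_0,\theta]$, and $0$ above $\theta$. Suppose the model's predictions are point masses, so that all of SAVER's boundaries give the same loss. Suppose also that SAVER's proxy carries no information about the current sign.

While $x_{t-1}\le\theta$, the mean probe loss $D_t$ of the candidate satisfies $\mathbb E[D_t\mid\mathcal F_{t-1}]\le\theta$. SAVER's null hypothesis therefore holds up to and including the first violation. Apply its Corollary 1, the level-$\alpha$ bound on any alarm under that null, to the stream whose later losses are replaced by $\theta$. With probability at least $1-\alpha$, nothing is rejected up to the violation.

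The ungated walk exceeds $\theta$ almost surely. Hence, with probability at least $1-\alpha$, SAVER commits a model with risk above $\theta$ before its first rejection, however large its probe sets are. This is consistent with its theorems.

### 4.2 A Numerical Instance

Take $\theta=\alpha=0.1$ and $r=0.014$, matching SAVER's CounterFact setting with AlphaEdit. For illustration, take $\theta_0=0.05$ and $n=100$. Then every gate satisfying (2) for the simple editor alone has

$$T<3\,(h/\delta+1)^2. \tag{7}$$

The proof is in Appendix B.8. Without any gate, the mean time to violation is $(h/\delta+1)^2$.

### 4.3 Restoring a Checkpoint

A *staged* controller applies a block of edits provisionally, and then keeps the block or restores the preceding checkpoint. Condition (1) now refers to the working model. We count discarded edits as rejections and require provisional models to be safe too.

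**Proposition 1.** *As $\delta\to0$, a staged controller with one probe per edit satisfies (2) for a horizon $T=\exp(\Omega(\delta^{-1/3}))$.*

*Proof.* See Appendix B.8. □

With the same budgets, a pre-commit gate lasts only $O(\delta^{-2})$ edits.

## 5 Conclusion

We determined how long a pre-commit gate can protect a model against all benign editors. The lifetime is limited first by probe noise and then by the rejection budget, and rollback removes the first limit.

The constant in the exponent remains open for $1/\delta\lesssim n\lesssim1/\delta^2$. Theorem 1 assumes independent probes, and paired probes can be more informative when successive models rarely disagree. Our hard editors are abstract risk processes, and we do not claim that any existing editing algorithm behaves like them.

## A Related Works

### A.1 Approval and Monitoring of Model Updates

Feng et al. (2021) study gradual deterioration under repeated approvals, known as bio-creep, and control the rate of bad approvals. Shawn (2026) gives an anytime-valid commit test. Balachandran (2026) gives label bounds, matching up to logarithms, for certifying one update, and composes such certificates over time. Banerjee & Veeravalli (2013) and Cao (2026) study detection delay under observation budgets.

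Our problem combines safety of the accumulated risk with an obligation to commit most benign edits. To our knowledge, its minimax lifetime has not been determined before.

### A.2 Controlling Walks by Discarding Steps

The closest mathematical work is Smirnov & Vershynin (2026), in the line of online thinning (Dwivedi et al., 2019). They confine a walk with prescribed steps and fair random signs forever, observing the steps exactly. In one dimension and our notation, they discard an $O(\delta/h)$ fraction of the steps, which is optimal for steps of length $\delta$.

Theorem 2 shows that indefinite confinement fails for state-dependent martingale steps, at any discard rate $r<1-\alpha$. Theorem 1 shows that noisy observation causes failure much sooner, even for symmetric state-dependent steps.

Several of our tools are classical. Lemma 1 is a two-point form of the sequential information inequality (Wolfowitz, 1947). The potential arguments follow drift analysis (Hajek, 1982), and the sequential gate uses the test of Wald (1945). Acceptance rules under noisy evaluation are studied by Ceperley & Dewing (1999), and Ball et al. (2003) treat the noise as a temperature. The function $b$ is the weak-selection form of the fixation probability of Kimura (1962).

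## B Proofs

### B.1 Proof of Lemma 1

The Bernoulli divergence is $\mathrm{kl}(p,q)=\int_p^q\frac{v-p}{v(1-v)}\,dv$. A probe of the candidate therefore has divergence at most $2\eta^2/\underline\sigma^2$ between the two cases, in either direction. A probe of the committed model has divergence zero.

We use Lemma 1 of Kaufmann et al. (2016). It states that the divergence between the laws of a binary sequential decision is at most the sum, over sources, of the expected sample count times the divergence per sample. Applying it in both directions gives

$$\mathrm{kl}(a_+,a_-)+\mathrm{kl}(a_-,a_+)\le4\nu\eta^2/\underline\sigma^2.$$

If $a_+\ne a_-$, convexity of $1/(v(1-v))$ shows that the left side is

$$(a_--a_+)\int_{a_+}^{a_-}\frac{dv}{v(1-v)}\ge\frac{(a_--a_+)^2}{a(1-a)}.\qquad\square$$

### B.2 Proof of Theorem 1

All our hard editors start at $x_0=\theta_0$, propose $+\delta$ when $x\le\theta_0$, and propose $0$ when $x>\theta$. The risk then stays in $[\theta_0-\delta,\theta+\delta]$.

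Fix an admissible gate. Let $\tau$ be the smaller of $T$ and the first time that $x_t>\theta$, so $\{t\le\tau\}\in\mathcal F_{t-1}$. Write $a_t=\mathbb E[A_t\mid\mathcal F_{t-1}]$ and $\nu_t=\mathbb E[N_t\mid\mathcal F_{t-1}]$. By (2),

$$m:=\mathbb E\tau\ge(1-\alpha)T,\qquad R:=\mathbb E\sum_{t\le\tau}(1-a_t)\le rT. \tag{i}$$

The *drift* of a function $\Phi$ means $\mathbb E[\Phi(x_t)-\Phi(x_{t-1})\mid\mathcal F_{t-1}]$.

**Lemma 2.** *Suppose a bounded $\Phi$ has drift at least $a_t-\kappa\sqrt{\nu_ta_t(1-a_t)}$ on $\{t\le\tau\}$, where $\kappa\ge0$ and $\kappa s_n<2$. Then*

$$T\le\frac{\mathbb E\Phi(x_\tau)-\Phi(\theta_0)}{(1-\alpha-r)(1-\kappa s_n/2)}.$$

*Proof.* Cauchy–Schwarz gives $\mathbb E\sum_{t\le\tau}(1-a_t)^2\ge R^2/m$. Hence $\mathbb E\sum_{t\le\tau}a_t(1-a_t)\le R(m-R)/m$. Summing the drifts and applying Cauchy–Schwarz again,

$$\mathbb E\Phi(x_\tau)-\Phi(\theta_0)\ge(m-R)\left(1-\kappa\sqrt{\frac{nT\,R}{m(m-R)}}\right).$$

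By (i), $m-R\ge(1-\alpha-r)T$ and the square root is at most $s_n/2$. □

**The editor.** Let $s=1+e^{3\varepsilon}s_n\le1+2s_n$ and $u(x)=\int_{\theta_0}^x dv/\sigma(v)$. For $x\in(\theta_0,\theta]$, the editor proposes $\pm\eta(x)$ with equal probabilities, where

$$\eta(x)=\delta\sqrt{2\sigma(x)}\,e^{-su(x)/2}\le\delta.$$

**The potential.** Define $\Phi$ by $\Phi'=e^{su}/(s\delta^2)$ and $\Phi(\theta_0)=0$. Then

$$\Phi''=s\Phi'/\sigma,\qquad\eta^2\Phi''=2,\qquad\eta^2\Phi'/\sigma=2/s. \tag{ii}$$

The logarithmic derivatives of $\sigma,\Phi',\Phi''$ are $O(1+s_n)$ on $J$, with constants depending only on $\theta_0,\theta$. For $C$ large enough, we therefore have $[\theta_0-\delta,\theta+\delta]\subset J$ and $s\delta\le1$, and each of these three functions changes by a factor at most $e^\varepsilon$ over a distance $\delta$ in $J$.

**The drift.** For $x=x_{t-1}\in(\theta_0,\theta]$, the drift of $\Phi$ equals

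$$a_t\left[\frac{\Phi(x+\eta)+\Phi(x-\eta)}2-\Phi(x)\right]-\frac{a_--a_+}{2}\cdot\frac{\Phi(x+\eta)-\Phi(x-\eta)}2.$$

By (ii), the bracket is at least $e^{-\varepsilon}$. The last fraction is at most $e^\varepsilon\eta\Phi'(x)$. Lemma 1 and (ii) now bound the drift below by

$$e^{-\varepsilon}a_t-\frac{2e^{2\varepsilon}}s\sqrt{\nu_ta_t(1-a_t)}.$$

For $x\le\theta_0$, an acceptance raises $\Phi$ by at least $\delta\Phi'(\theta_0-\delta)\ge e^{-\varepsilon}/(s\delta)\ge e^{-\varepsilon}$. The same bound therefore holds there.

Thus Lemma 2 applies to $e^\varepsilon\Phi$ with $\kappa=2e^{3\varepsilon}/s$, for which $1-\kappa s_n/2=1/s$. Since $\Phi'\le\Phi''/(2s)$,

$$e^\varepsilon\Phi(\theta+\delta)\le\frac{e^\varepsilon\,\Phi'(\theta+\delta)}{2s}\le\frac{e^{2\varepsilon}e^{sd}}{2s^2\delta^2}.$$

Using $e^{2\varepsilon}\le2$ and $s\ge1$ gives $T\le e^{sd}/((1-\alpha-r)\delta^2)$. □

### B.3 Proof of Theorem 2

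Keep the conventions of B.2. Write $g=g(z)$ and define

$$p(x)=\frac g2\,e^{-z(x-\theta_0)/\delta},\qquad\Psi(x)=\frac1{z\,p(x)}=\frac{2e^{z(x-\theta_0)/\delta}}{1-e^{-z}}.$$

For $x\in(\theta_0,\theta]$, the editor proposes $-\delta$ with probability $p=p(x)\le1/2$. Otherwise it proposes $\eta=\delta p/(1-p)\le\delta$. The mean is zero.

Let $a_-$ and $a_+$ be the acceptance probabilities of these two proposals, so that $a_t=(1-p)a_++pa_-$. By convexity and direct calculation,

$$\Psi(x+\eta)-\Psi(x)\ge\eta\Psi'(x)=\frac1{1-p},\qquad\Psi(x)-\Psi(x-\delta)=\frac gp.$$

The drift of $\Psi$ is thus at least $a_+-ga_-$, while the drift of $x/\delta$ is $p(a_+-a_-)$. Consequently $\Phi(x)=\Psi(x)-(x-\theta_0)/\delta$ has drift at least

$$a_t-ga_-\ge a_t-g.$$

For $x\le\theta_0$, an acceptance raises $\Psi$ by at least $\Psi(\theta_0)-\Psi(\theta_0-\delta)=2$. It raises $\Phi$ by at least $1$, so the drift is again at least $a_t-g$.

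Summing up to $\tau$ and using (i) and (4),

$$\mathbb E\Phi(x_\tau)-\Phi(\theta_0)\ge(1-g)m-R\ge(1-\alpha)\big(g(z_*)-g\big)T.$$

The left side is at most $\Psi(\theta+\delta)+1-\Psi(\theta_0)\le\Psi(\theta+\delta)$, which proves the bound. □

### B.4 A Safety Lemma

Fix $\theta_1\in(\theta_0,\theta)$. Let $\lambda$ be continuous on $[\theta_1,(1+\theta)/2]$, with $1\le\lambda\le\bar\lambda$ and $\bar\lambda\delta=O(1)$. Define a convex function $V$ by $V(0)=0$ and

$$V'(x)=\begin{cases}0,&x\le\theta_0,\\ (x-\theta_0)/(\theta_1-\theta_0),&\theta_0\le x\le\theta_1,\\ \exp\int_{\theta_1}^x\lambda,&x\ge\theta_1.\end{cases}$$

Put $Q_x(\xi)=\int_0^1V'(x+v\xi)\,dv$, so that $V(x+\xi)-V(x)=\xi Q_x(\xi)$.

Let $a_t(\xi)$ be the acceptance probability given $\mathcal F_{t-1}$ when the proposal is $\xi$, for $|\xi|\le\delta$. Call round $t$ *regular* if both of the following hold:

- $a_t$ is nonincreasing;
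- if $x=x_{t-1}\in[\theta_1+\delta,\theta]$, then $a_tQ_x$ is nonincreasing.

**Lemma 3.** *For small $\delta$ and every $\delta$-benign editor,*

$$\Pr\Big(\max_{t\le T}x_t>\theta\Big)\le\Pr(\text{some round }t\le T\text{ is irregular})+\frac{O(\bar\lambda^2\delta^2T)}{\exp\big(\int_{\theta_1}^\theta\lambda\big)-1}.$$

*Proof.* Consider a regular round. If $x\in[\theta_1+\delta,\theta]$, monotonicity gives $\xi a_t(\xi)Q_x(\xi)\le\xi a_t(0)Q_x(0)$ for both signs of $\xi$. By (1), the drift of $V$ is nonpositive.

If $x<\theta_1+\delta$, then $V'$ is $O(\bar\lambda)$-Lipschitz within distance $\delta$ of $x$. Hence

$$a_t(\xi)\big(V(x+\xi)-V(x)\big)\le V'(x)\,a_t(0)\,\xi+O(\bar\lambda\delta^2).$$

Either $V'(x)=0$ or the mean condition in (1) applies. The drift is therefore at most $O(\bar\lambda\delta^2)$.

Regularity is $\mathcal F_{t-1}$-measurable. Stop at $T$, at the first violation, or just before the first irregular round, whichever comes first. Since $V(x_0)=0$, the stopped value has mean $O(\bar\lambda\delta^2T)$. Apply Markov's inequality with $V(\theta)\ge(V'(\theta)-1)/\bar\lambda$. □

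**The initial coin.** It suffices to analyze each gate without its coin. We will show, uniformly over benign editors, that:

- the failure probability is $o(1)$;
- the rejection rate is at most a fixed number below $\rho$;
- the probe rate is at most a fixed fraction, below one, of $n/(1-\alpha)$.

The coin multiplies both rates by $1-\alpha'$ and adds at most $\alpha'$ to the failure probability. A fixed $\alpha'<\alpha$ close enough to $\alpha$ then gives (2).

### B.5 Proof of Theorem 3(a)

**Parameters.** Take $s=(1-\gamma/4)s_n$. Because $s_n^2(1-\rho)/(4\rho)=n/(1-\alpha)$, we can fix $\rho'<\rho$ such that $s^2(1-\rho')/(4\rho')$ is a fixed fraction, below one, of $n/(1-\alpha)$.

We have $s^2\delta\to0$ and $\log T=O(s+\log(1/\delta))$, so $s\delta\log T\to0$. Choose $\omega\to\infty$ slowly enough that $\omega^3s\delta\log T\to0$. Set

$$\zeta=\frac1{\omega s},\qquad B=\lfloor\zeta/\delta\rfloor,\qquad M=\lceil\zeta^{-2}\log T\rceil.$$

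Then $B\to\infty$ and $B\le T$. The block estimates use $O(MT/B)=O(s^2T\cdot\omega^3s\delta\log T)=o(s^2T)$ probes.

Call a block *accurate* if $\hat x$ is within $\zeta$ of the risk at its start. By Hoeffding's inequality, each block is inaccurate with probability at most $2/T^2$. In an accurate block, every possible candidate risk $y$ satisfies $|y-\hat x|\le2\zeta=o(1/s)$. The estimate is conditionally independent of the block's first proposal, so we may include it in $\mathcal F_{t-1}$ without affecting (1).

**Length of one test.** Fix $\hat x\in J$ and a candidate risk $y$. Put $\mu=y-\hat x$, and let $N$ be the number of probes.

If $\mu\ge0$, then before stopping, $(S_k+L)^2$ has expected increment

$$2\mu(S_k+L)+\mathbb E(Z_1-\hat x)^2\ge\min\{\hat x,1-\hat x\}^2.$$

If $\mu<0$, the same lower bound holds for $(U-S_k)^2$. Both squares are at most $(L+U+1)^2$ up to time $N$. Optional stopping gives $\mathbb E_yN=O(s^2)$ for every $y\in[0,1]$.

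Now suppose $|\mu|\le2\zeta$. All estimates below are uniform over such $y$ and over $\hat x\in J$. Wald's identity gives $\mathbb ES_N=\mu\,\mathbb EN=o(s)$. Since $S_N$ is within $1$ of $-L$ or $U$, the acceptance probability is

$$a(y)=\frac U{L+U}+o(1)=1-\rho'+o(1). \tag{iii}$$

It follows that $\mathbb ES_N^2=(1+o(1))LU$. Before stopping, $S_k^2$ has expected increment $\sigma(\hat x)^2+o(1)$. Therefore

$$\mathbb E_yN=(1+o(1))\frac{LU}{\sigma(\hat x)^2}=(1+o(1))\frac{s^2(1-\rho')}{4\rho'}. \tag{iv}$$

Equations (iii) and (iv) give the required rejection and probe rates. Inaccurate blocks add only $O(T^{-2})$ and $O(s^2T^{-2})$ to these rates.

**Slope of the acceptance probability.** Write $a(y)$ as the sum of the probabilities of all accepting probe strings. The derivative of each term is that term multiplied by $\sum_i(Z_i-y)/\sigma(y)^2$. The absolute derivatives sum to at most $\mathbb E_yN/\sigma(y)^2$. By Fubini's theorem, $a$ is absolutely continuous on the range considered, and almost everywhere

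$$a'(y)=\frac{\mathbb E_y[(S_N-\mu N)\mathbf 1\{\text{accept}\}]}{\sigma(y)^2}=\frac{-La(y)+o(s)}{\sigma(y)^2}.$$

Hence

$$\frac{a'(y)}{a(y)}=-(1+o(1))\frac{s}{2\sigma(y)}. \tag{v}$$

**Safety.** Take $\lambda=(1-\gamma/4)s/\sigma$, and fix $\theta_1$ with $\int_{\theta_1}^\theta dx/\sigma\ge(1-\gamma/4)d$. For $x\in[\theta_1+\delta,\theta]$ and $|\xi|\le\delta$, the condition $s\delta\to0$ gives

$$\frac{Q_x'(\xi)}{Q_x(\xi)}=\frac{\int_0^1v\,\lambda(x+v\xi)V'(x+v\xi)\,dv}{\int_0^1V'(x+v\xi)\,dv}=(1+o(1))\frac{\lambda(x)}2.$$

For these $x$, accuracy forces $\hat x\in J$, and (v) shows that $a_tQ_x$ decreases. In every round of an accurate block, $a_t$ is either decreasing by (v) or identically one. All such rounds are thus regular.

Since $\int_{\theta_1}^\theta\lambda\ge(1-3\gamma/4)ds_n$, Lemma 3 bounds the failure probability by

$$2/T+O\big(s^2e^{-\gamma ds_n/4}\big)=o(1).\qquad\square$$

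### B.6 Proof of Theorem 3(b)

**Parameters.** Fix $0<z'<z<z_*$ and $\theta_1\in(\theta_0,\theta)$ with $z'(\theta-\theta_1)\ge(1-\gamma/2)z_*h$. Fix $c\in(1-\rho,g(z))$, and fix $\psi$ as in (6). For a large constant $K$, set

$$w=\max\{\delta,2\sqrt{K/n}\},\qquad k=\lceil K/w^2\rceil.$$

Then $w\to0$, and each round uses $3k\le3n/4+3\le n$ probes for large $n$.

We need two properties of $b$. First, $b'<0$, because $1/b(t)=\int_0^1e^{vt}dv$. Second, $b$ is convex, because $b(t)+t/2=(t/2)\coth(t/2)$ and $(t\coth t)''=2(t\coth t-1)/\sinh^2t\ge0$.

**Acceptance probability.** At committed risk $x$, we have $a_t(\xi)=\pi+(1-\pi)f(\xi)$, where

$$\pi=\Pr\Big(\tilde x\le\frac{\theta_0+\theta_1}2\Big),\qquad f(\xi)=\mathbb E\,\psi\Big(\frac{\hat y-\hat x}w\Big).$$

Since $k\to\infty$, we have $\pi\to1$ uniformly for $x\le\theta_0$, and $\pi\to0$ uniformly for $x\ge\theta_1$.

The argument of $\psi$ has mean $\xi/w$ and variance at most $1/(2K)$. Differentiating the binomial expectation gives

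$$f'(\xi)=k\,\mathbb E\left[\psi\Big(\frac{(Y+1)/k-\hat x}{w}\Big)-\psi\Big(\frac{Y/k-\hat x}{w}\Big)\right]\le0,$$

where $Y\sim\mathrm{Bin}(k-1,x+\xi)$. Both arguments here are at expected distance $O(K^{-1/2})$ from $\xi/w$. As $\psi$ and $\psi'$ are Lipschitz, the mean value theorem yields

$$f(\xi)=\psi(\xi/w)+O(K^{-1/2}),\qquad wf'(\xi)=\psi'(\xi/w)+O(K^{-1/2}), \tag{vi}$$

with constants depending only on $\psi$.

**Rejections.** If $x>\theta_0$, then (1), (vi) and Jensen's inequality give

$$\mathbb E[A_t\mid\mathcal F_{t-1}]\ge c\,b\big(z\,\mathbb E[\xi_t\mid\mathcal F_{t-1}]/w\big)-O(K^{-1/2})\ge c-O(K^{-1/2}).$$

For large $K$, this exceeds $1-\rho$ by a fixed amount. If $x\le\theta_0$, the acceptance probability tends to one.

**Safety.** Take the constant function $\lambda=z'/w$. For $x\in[\theta_1+\delta,\theta]$, we then have $Q_x(\xi)=V'(x)/b(z'\xi/w)$. Define

$$H(z,v)=-\partial_v\log b(zv)=\frac{b(-zv)-1}{v},$$

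extended continuously to $v=0$. Since $\partial_zH=-b'(-zv)>0$, the difference $H(z,v)-H(z',v)$ has a positive minimum over $|v|\le1$.

The function $\psi$ is bounded away from zero on $[-1,1]$. Thus (vi) gives

$$w\,\frac{d}{d\xi}\log\big(a_t(\xi)Q_x(\xi)\big)=-H(z,\xi/w)+H(z',\xi/w)+O(K^{-1/2})+o(1).$$

For $K$ large enough, this is eventually negative. Also $a_t$ is nonincreasing, because $f'\le0$. Every round is therefore regular, and Lemma 3 bounds the failure probability by

$$O\big(w^{-2}e^{-\gamma z_*h/(2w)}\big)=o(1).\qquad\square$$

### B.7 Proofs of Theorem 4 and Corollary 1

**Fixed $n$.** Theorem 1 gives $T^*=O(\delta^{-2})$. Conversely, let the gate accept everything. By (1), the function $\max\{x-\theta_0,0\}^2$ has drift at most $\delta^2$. Stopping at the first violation bounds the failure probability by $T\delta^2/h^2$. Hence $T^*\ge\lfloor\alpha h^2/\delta^2\rfloor$.

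**Order of the exponent.** Theorem 3(b) gives the lower bound. Theorem 2 always gives the upper bound $O(1/\delta)$. If the hypothesis of Theorem 1 holds, that theorem gives $O(\sqrt n)$. If it fails, then $1/\delta=O(\sqrt n)$.

**Constants.** If $n\delta\to0$, then $\varepsilon\to0$ in Theorem 1, which matches Theorem 3(a) as $\gamma\downarrow0$. If $n\delta^2\to\infty$, the maximum in Theorem 3(b) is eventually $\delta$. That bound matches Theorem 2 as $\gamma\downarrow0$ and $z\downarrow z_*$.

**The corollary.** Choose $n$ with $ds_n=\Lambda/(1-\gamma)$. Then $n\to\infty$ and $n\delta\to0$, so Theorem 3(a) gives an admissible gate. If instead $ds_n\le(1-\gamma)\Lambda$, Theorem 1 eventually excludes one. Solve (3) for $n$ and let $\gamma\downarrow0$. □

### B.8 Proofs for Section 4

**Inequality (7).** For the simple editor, take $\Phi(x)=(x-\theta_0)^2/\delta^2$. With the numerical values of Section 4.2, $\sigma\ge\sigma(\theta_0)$ on $[\theta_0,\theta+\delta]$. The drift identity in B.2 and Lemma 1 show that Lemma 2 applies with

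$$\kappa=2h/\sigma(\theta_0)<0.459.$$

At $x=\theta_0$ the drift is exactly $a_t$, so this case is covered too. Since $s_n/2<1.326$,

$$T\le\frac{(h/\delta+1)^2}{0.886\,(1-0.459\cdot1.326)}<3\,(h/\delta+1)^2.\qquad\square$$

**Proposition 1.** Use blocks of $B=\lceil\delta^{-2/3}\rceil$ edits. Put $\delta'=B\delta$, $\theta_0'=\theta_0+h/3$ and $\theta'=\theta-h/3$. For small $\delta$, we have $\delta'\le h/3$.

If a checkpoint has risk above $\theta_0'$, the working risk stays above $\theta_0$ throughout the next block. The block's total increment then has nonpositive conditional mean. Blocks therefore form a $\delta'$-benign editor with baseline $\theta_0'$.

Apply Theorem 4 to this editor, with threshold $\theta'$ and $B$ probes per block. It gives an admissible gate for

$$\exp\big(\Omega(\min\{\sqrt B,1/\delta'\})\big)=\exp\big(\Omega(\delta^{-1/3})\big)$$

blocks. In expectation, this gate uses at most one probe per edit and discards at most a fraction $r$ of the edits. Whenever all checkpoints have risk at most $\theta'$, every provisional model has risk at most $\theta'+\delta'\le\theta$. □
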